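# Sharp Limits on Learning Relational Dependency Networks from Raw Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulte et al. learn a relational dependency network by summarizing a database in the counts of a template Bayesian network, then converting the counts into a log-linear model of proportions. We determine how many first-order variables any such method needs to predict a binary label from an attribute of linked entities, when the model weights have a fixed bound. Let $D$ be the ratio of the largest to the smallest number of links. Suppose that the attribute has at least three values and that the data follow the proportion model exactly. Then $(1+o(1))\ln D/\ln\ln D$ variables are necessary and, information-theoretically, sufficient. Below this threshold, every conversion is asymptotically no better than a coin flip in the worst case. Above it, we determine the leading exponent of the best possible excess loss. If the attribute is binary and the model is exact, the number of variables needed does not grow with $D$. On arbitrary data it is $\Theta(\sqrt D)$.

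## 1 Introduction

A dependency network specifies the distribution of each variable given all others [2]. Its relational version [3] is usually learned by fitting one discriminative model per predicate. Schulte, Qian, Kirkpatrick, Yin and Sun [1] proposed a faster route. They learn one template Bayesian network (BN) from database counts, and obtain the conditional distributions from a closed form, the *log-linear proportion equation*. Their experiments show competitive conditional log-likelihood.

One could try to improve this method by replacing the closed form with a better conversion, or by using templates with more first-order variables. We ask how much these two changes can achieve together.

The obstacle is a mismatch within the method. The equation predicts from *proportions*, and its evaluation gives every individual the same weight. The BN records *counts*, in which individuals with many links weigh more. A few such hubs can hide the behaviour of everyone else. We show that they can do so even when they obey the same model as everyone else, and we find how large they must be.

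We study a binary label, one relationship, and weights with a fixed bound. The learner sees raw counts and predicts from each individual's own links. Our main contributions are:

1. A sharp threshold for data that follow the proportion equation exactly. If the linked attribute has at least three values, $k$ variables cope with a degree ratio of $(ck)^k$, and are asymptotically useless in the worst case at $(Ck)^k$.
2. Upper and lower bounds, matching in the leading exponent, on the best excess loss for degree ratios between $k$ and $k^k$.
3. Two contrasting cases. On exact data with a binary attribute, no extra variables are needed as the ratio $D$ grows. On arbitrary data, $\Theta(\sqrt D)$ variables are necessary and sufficient.

## 2 Relational Dependency Networks and Count Statistics

### 2.1 The log-linear proportion equation

A database has a population of **targets** $\mathbb A$, a population of **items** $\mathbb B$, and a relationship $R(\mathbb A,\mathbb B)$. Each target has a label $Y\in\{+1,-1\}$, and each item has an attribute $X\in\{1,\dots,r\}$. An example is predicting a property of a user from the genres of the movies that the user has rated.

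The **type** of a target is the vector $n=(n_1,\dots,n_r)$, where $n_x$ counts its linked items with value $x$. Its **degree** is $d=\sum_x n_x$, which we assume is at least 1. The **skew** of a database is its largest degree divided by its smallest.

For the family $X(\mathbb B),R(\mathbb A,\mathbb B)\to Y(\mathbb A)$, the equation of [1] reads

$$P(Y=y\mid n)=\sigma(yf_w(n)),\qquad f_w(n)=\frac{w\cdot n}{d},\qquad \sigma(z)=\frac1{1+e^{-z}},$$

where $w_x$ is the log-odds of the label given $X=x$ in the BN. We fix $W>0$ and call a weight vector **admissible** if $\|w\|_\infty\le W$.

A **predictor** is any function $f$ from types to log-odds. Its **loss** is the negative conditional log-likelihood: the average of $\psi(yf(n))$ over targets, where $\psi(z)=\ln(1+e^{-z})$. Its **regret** is its loss minus the smallest loss of an admissible $f_w$.

A database is **calibrated** if, for some admissible $w$, exactly a fraction $\sigma(f_w(n))$ of the targets of each occurring type $n$ are positive. Thus the model is correct and there is no sampling noise. On a calibrated database, regret is the average Kullback–Leibler divergence between the true and predicted label distributions.

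Throughout, $c$ and $C$ denote positive constants that depend only on $W$ and may change from line to line.

### 2.2 Counts and tests

The **width-$k$ counts** of a database are the numbers of true groundings of all quantifier-free formulas that name no individual and have at most $k$ item variables. Negation, equality, and any number of target variables are allowed.

A **test** is a function $T(y,n)$ that is a polynomial in $n$ of degree at most $k$ for each $y$. We write $\langle T\rangle$ for its sum over the targets. A database is a **star forest** if each item is linked to exactly one target.

**Lemma 1.** *The width-$k$ counts determine all test sums. In a star forest, the test sums determine the width-$k$ counts.*

*Proof.* The count of $Y(\mathbb A)=y\wedge\bigwedge_{i\le j}\big(R(\mathbb A,\mathbb B_i)\wedge X(\mathbb B_i)=x_i\big)$ is the sum of $n_{x_1}\cdots n_{x_j}$ over targets with label $y$. These monomials span the tests.

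For the converse, inclusion–exclusion reduces every count to counts of conjunctions of positive atoms. Equalities are removed by merging variables. The remaining count factors over the connected components of the link atoms. In a star forest, all target variables in a component must denote the same individual. The count of the component is therefore a sum over targets of a label indicator times at most $k$ factors, each equal to some $n_x$, to $d$, or to 0. This is a test sum. ∎

## 3 Learning Relational Dependency Networks from Counts

**Definition 1.** *A **width-$k$ learner** is any map from the width-$k$ counts, together with the smallest and largest degree, to a predictor.*

This covers every method that selects a template and its parameters from frequency tables with at most $k$ item variables, and then predicts from a target's linked items. The structure score, the combining rule and the amount of computation are unrestricted. The predictor need not be log-linear.

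Let $\mathcal R_{\rm cal}(k,D)$ be the infimum, over width-$k$ learners, of the worst regret on calibrated databases of skew at most $D$. Define $\mathcal R_{\rm all}(k,D)$ in the same way over all databases of skew at most $D$. Always predicting probability $1/2$ gives the trivial bounds

$$\mathcal R_{\rm cal}\le\rho_{\rm cal}:=\ln2-\mathrm{Ent}(\sigma(W)),\qquad \mathcal R_{\rm all}\le\rho_{\rm all}:=\ln2-\psi(W),$$

where $\mathrm{Ent}$ is the binary entropy.

Without skew, the closed form of [1] already works well. Choose a target uniformly, then choose $k$ of its items independently and uniformly. Let $\theta(y\mid X_1,\dots,X_k)$ be the resulting conditional distribution of the label. At skew 1, this is the empirical conditional frequency for a family with $k$ linked item variables. The proportion equation for that family gives

$$\hat f(n)=\mathbb E\left[\ln\frac{\theta(+1\mid X_1,\dots,X_k)}{\theta(-1\mid X_1,\dots,X_k)}\ \middle|\ n\right].$$

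**Proposition 1.** *On every database, $\hat f$ has regret at most $W^2/(8k)$. In particular, $\mathcal R_{\rm all}(k,1)\le W^2/(8k)$.*

*Proof.* By convexity of $\psi$, the loss of $\hat f$ is at most the conditional entropy of $Y$ given $X_1,\dots,X_k$. For any admissible $w$, this entropy is at most $\mathbb E\,\psi(YZ)$, where $Z=\frac1k\sum_i w_{X_i}$. Given the target, $Z$ has mean $f_w(n)$ and variance at most $W^2/k$. Now use $\psi''\le1/4$. ∎

When degrees differ, raw counts weight each target by $d^k$, so the empirical frequencies no longer equal $\theta$.

*Example.* In Table 1, every combination of a label and an item value has 49 groundings, so a BN with one item variable sees no dependence. Reversing all labels leaves the width-1 counts unchanged. Yet the item value predicts 98 of the 100 labels.

**Table 1.** Two hubs hide a dependence from width-1 counts.

| Type | Label | Number of targets |
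|---|---|---|
| $(1,0)$ | $+1$ | 49 |
| $(0,1)$ | $-1$ | 49 |
| $(0,49)$ | $+1$ | 1 |
| $(49,0)$ | $-1$ | 1 |

These two hubs contradict the rule followed by the other targets. In a calibrated database, the hubs must follow it.

## 4 The Width Threshold

We now state the main results. Their proofs are in the Appendix.

**Theorem 1.** *Fix $W>0$ and $r\ge3$. There are $c,C>0$ such that the following hold as $k\to\infty$.*

1. *If $D\le(ck)^k$, then $\mathcal R_{\rm cal}(k,D)\le2^{-k}$.*
2. *If $D\ge(Ck)^k$, then $\mathcal R_{\rm cal}(k,D)=\rho_{\rm cal}-o(1)$. The lower bound holds on databases in which all but an $o(1)$ fraction of the targets have degree 1.*

*Hence, for each fixed $0<\varepsilon<\rho_{\rm cal}$, the least $k$ with $\mathcal R_{\rm cal}(k,D)\le\varepsilon$ is*

$$(1+o(1))\,\frac{\ln D}{\ln\ln D}\qquad(D\to\infty).$$

Since $\mathcal R_{\rm cal}$ is nonincreasing in $k$, part 2 also covers small templates. If degrees are unrestricted, no learner of any fixed width has a better worst-case guarantee than a coin flip.

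The next theorem describes how accuracy deteriorates as the skew approaches the threshold.

**Theorem 2.** *Fix $W>0$ and $r\ge3$. For all sufficiently large $k$ and all $k\le D\le k^k$, writing $D=k^{\lambda k}$,*

$$C^{-k}\,k^{-4k(1-\sqrt\lambda)}\ \le\ \mathcal R_{\rm cal}(k,D)\ \le\ C^{k}\,k^{-4k(1-\sqrt\lambda)}.$$

*The upper bound holds for every $r$ and every $1\le D\le k^k$.*

The lower bounds use two weight vectors and hubs on which their predictions nearly agree. The first level of hubs conceals the disagreement on ordinary targets. It creates a smaller disagreement of its own, which larger hubs must conceal, and so on through $k+1$ levels. Fibonacci numbers supply integer types that lie close enough to the set where the two predictions agree.

Three attribute values are essential.

**Theorem 3.** *Fix $W>0$ and let $r=2$. For all sufficiently large $k$ and every $D$, we have $\mathcal R_{\rm cal}(k,D)\le C^kk^{-4k}$.*

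The upper bounds in Theorems 1–3 show what the counts determine. They assume exact calibration, and we make no claim about running time. The lower bounds use finite databases, whose size we do not bound.

## 5 Comparison with Arbitrary Databases

Without calibration, the required width is exponentially larger.

**Theorem 4.** *Fix $W>0$ and $r\ge2$. If $k^2/D\to0$, then $\mathcal R_{\rm all}(k,D)\to\rho_{\rm all}$. For each fixed $0<\varepsilon<\rho_{\rm all}$, the least $k$ with $\mathcal R_{\rm all}(k,D)\le\varepsilon$ is $\Theta(\sqrt D)$ as $D\to\infty$.*

The upper bound uses the standard method of approximating the loss uniformly by a polynomial. Any such approximation works on arbitrary data, so it needs degree $\Omega(\sqrt D)$. It therefore cannot give Theorem 1, whose proof uses rational approximation instead.

## 6 Related Work

*Relational dependency networks.* The BN conversion and the proportion equation are due to Schulte et al. [1]. Their theoretical result concerns whether the resulting conditionals agree with a joint distribution. Our results concern the accuracy of a single conditional. Related models include relational logistic regression [5] and its proportional version [7].

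*Degrees and counts.* Jensen, Neville and Hay [4] showed that degree disparity can bias relational learning. Kazemi et al. [6] compare aggregators on data with widely varying degrees. Counts of bounded width underlie relational marginal problems [8] and the analysis of learning from subsamples [9]. We know of no earlier bound relating the necessary width to the degree ratio.

*Learning from moments.* Huggins, Adams and Broderick [10] obtain approximate sufficient statistics for logistic regression by approximating the loss with a polynomial. The upper bound of Theorem 4 combines their idea with Chebyshev approximation of $1/d$. Jayakumar et al. [11] learn Ising models from moments of bounded order. In both works, the learner sees moments of the model's own features. Here the features are proportions, but the moments are those of the unnormalized counts.

*Moment matching.* Hiding a difference by matching moments is an established technique. Raskhodnikova et al. [13] use it for counting distinct elements, and Dagan and Feldman [12] for linear classification. The square root in Theorem 4 is the familiar one from approximate degree and bounded indistinguishability [15,14]. The additional difficulty in Theorems 1 and 2 is that the mass used to match the moments must itself obey the model.

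## 7 Conclusion and Future Work

Replacing the closed form of [1] cannot make a template of fixed width reliable under unbounded degree skew, as long as it is learned from raw counts. With three or more attribute values, this holds even when the proportion equation is exactly right. The necessary and sufficient width is then asymptotic to $\ln D/\ln\ln D$.

Proposition 1 shows a way around the limit: normalize the counts for each target before adding them. This requires statistics specific to the population being predicted, in place of one set of counts shared by all predicates.

We leave open the dependence on a growing weight bound $W$. Another question is how the required width passes from $\sqrt D$ to $\ln D/\ln\ln D$ as calibration error decreases.

## Appendix: Proofs of the Width Bounds

In A.1–A.4, $k$ is sufficiently large in terms of $W$, and fixed powers of $k$ are absorbed into $C^k$. For a test $T$ and log-odds $f$, write

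$$T_f(n)=\sigma(f(n))\,T(+1,n)+\sigma(-f(n))\,T(-1,n).$$

In a database calibrated to $f$, the test sum $\langle T\rangle$ equals the sum of $T_f$ over the targets.

### A.1 Upper bounds for calibrated databases

The learner chooses any calibrated database with the given counts and outputs its log-odds function. We must therefore compare two calibrated databases with equal test sums. Let $f$ and $\tilde f$ be their log-odds, with $f$ the true one, and put $g=\tilde f-f$. Since $\psi''\le1/4$, the regret is at most the average of $g^2/8$ in the true database.

We use the classical Padé approximants to the exponential [16]. The polynomials

$$Q_j(z)=\sum_{i=0}^j\frac{(2j-i)!\,j!}{(2j)!\,(j-i)!\,i!}\,z^i$$

satisfy

$$e^zQ_j(-z)-Q_j(z)=\frac{(-1)^jz^{2j+1}}{(2j)!}\int_0^1t^j(1-t)^je^{tz}\,dt.\tag{1}$$

Their coefficients are positive and $Q_j(0)=1$, so $Q_j(z)+Q_j(-z)\ge2$. The $i$th coefficient is at most $2^{-i}/i!$ and tends to this value, so $Q_j(z)\to e^{z/2}$ uniformly on bounded intervals.

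For $0\le m\le k$, the function $d^kg^m$ is a polynomial of degree $k$ in $n$. Thus $G_m=\langle d^kg^m\rangle$ has the same value in both databases.

**Lemma 2.** *For odd $m<k$, we have $G_{m+1}\le\big(C^kk^{-2(k-m)}\big)^2\,G_{m-1}$.*

*Proof.* Put $j=k-m$ and take the test $T(y,n)=d^kg^m\,y\,Q_j(-yf)$. Then

$$T_f=d^kg^m\,\frac{e^fQ_j(-f)-Q_j(f)}{1+e^f}.$$

By (1), $|T_f|\le\eta\,d^k|g|^m$, where $\eta=W^{2j+1}/(2j)!$. Since $k^{2j}/(2j)!\le e^k$, we have $\eta\le C^kk^{-2j}$. Since $m$ is odd,

$$T_{\tilde f}-T_f=d^kg^m\big(\sigma(\tilde f)-\sigma(f)\big)\big(Q_j(f)+Q_j(-f)\big)\ge2\sigma'(W)\,d^kg^{m+1}.$$

The sum of $T_{\tilde f}$ over the second database equals the sum of $T_f$ over the first. Hence $2\sigma'(W)G_{m+1}$ is at most the sum of $|T_f|$ over both databases. By Cauchy–Schwarz, that sum is at most $2\eta\sqrt{G_{m-1}G_{m+1}}$. The claim follows. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Let $M$ be even, with $2\le M\le k$. Applying Lemma 2 for $m=1,3,\dots,M-1$ gives

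$$G_M\le C^{kM}k^{-2kM+M^2}G_0.$$

In the true database, the average of $g^M$ is at most $D^kG_M/G_0$. Therefore

$$(\operatorname{avg}g^2)^{1/2}\le(\operatorname{avg}g^M)^{1/M}\le C^kD^{k/M}k^{-2k+M}.$$

Let $M$ be the least even integer greater than $k\sqrt\lambda$. If $M\le k$, the right side is at most $C^kk^{-2k(1-\sqrt\lambda)}$. If $M>k$, then $k(1-\sqrt\lambda)<2$, and the trivial bound $\mathcal R_{\rm cal}\le\ln2$ suffices. This proves the upper bound in Theorem 2.

Since $1-\sqrt\lambda\ge(1-\lambda)/2$, it follows that $\mathcal R_{\rm cal}\le C^k(D/k^k)^2$ for $D\le k^k$. This gives part 1 of Theorem 1. ∎

*Proof of Theorem 3.* Now $f$ and $g$ are affine functions of $p=n_1/d\in[0,1]$.

Suppose first that $g$ has no zero in $[-1,2]$. Then $\max|g|\le2\min|g|$ on $[0,1]$. Lemma 2 with $m=1$ gives $\min|g|\le C^kk^{-2k}$, which suffices.

Otherwise write $g=\gamma(p-p_0)$ with $p_0\in[-1,2]$. Put $z=f(p)-f(p_0)$, so that $|z|\le2W|p-p_0|\le4W$. Take the test

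$$T(+1,n)=d^k(p-p_0)\,e^{-f(p_0)}Q_{k-1}(-z),\qquad T(-1,n)=-d^k(p-p_0)\,Q_{k-1}(z).$$

By (1), $|T_f|\le C^kk^{-2k}d^k(p-p_0)^2$. For large $k$ we have $Q_{k-1}(\pm z)\ge c$. Thus $T_{\tilde f}-T_f$ has the sign of $\gamma$ and magnitude at least $c|\gamma|\,d^k(p-p_0)^2$.

The sum $S=\langle d^k(p-p_0)^2\rangle$ is the same in both databases. Comparing test sums as in Lemma 2 gives $|\gamma|S\le C^kk^{-2k}S$. Either $S=0$, and $g$ vanishes on every target, or $|\gamma|\le C^kk^{-2k}$. In both cases the regret is at most $C^kk^{-4k}$. ∎

### A.2 Two interpolation bounds

For the lower bounds we use only three attribute values. Put $V=W(1-1/k)$ and $h=V/(8k)$.

**Lemma 3.**

1. *Suppose a polynomial of degree at most $k$ is bounded in absolute value by 1 at $k+1$ equally spaced points that span a subinterval of $[-C,C]$ of length at least $c$. Then its coefficients have absolute value at most $C^k$.*
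2. *Suppose $P^+$ and $P^-$ have degree at most $j\le k$, and $|P^-(x)+e^xP^+(x)|\le1$ at $x=0,h,\dots,4kh$. Then $|P^\pm|\le C^kk^{2j}$ on $[-W,W]$.*

*Proof.* Part 1 follows from Lagrange's formula. Its denominators have absolute value at least $i!\,(k-i)!\,(c/k)^k\ge(c/2e)^k$.

For part 2, expand the identity

$$1=\frac{\big((z-1)-(z-e^h)\big)^{2j+1}}{(e^h-1)^{2j+1}}$$

by the binomial theorem. Let $B(z)$ collect the terms in which $z-1$ has exponent at least $j+1$. Then $(z-1)^{j+1}$ divides $B$, and $(z-e^h)^{j+1}$ divides $1-B$. The absolute values of the coefficients of $B$ sum to at most

$$\left(\frac{3+e^h}{e^h-1}\right)^{2j+1}\le C^kk^{2j}.$$

Let $E$ be the shift by $h$. The operator $(E-1)^{j+1}$ annihilates $P^-$, and $(E-e^h)^{j+1}$ annihilates $e^xP^+$. Hence

$$e^xP^+=B(E)\,(P^-+e^xP^+).$$

Since $k+2j+1\le4k$, this bounds $P^+$, and then $P^-$, by $C^kk^{2j}$ at $0,h,\dots,kh$. Now apply part 1. ∎

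### A.3 A ladder of hubs

Let $\varphi=(\sqrt5-1)/2$, and define the linear forms

$$a(n)=\frac d{16k},\qquad \ell(n)=n_1-n_2-\varphi\,a(n).$$

The two competing weight vectors are

$$w=V(-1,1,1),\qquad \tilde w=V(1,-1,1)-\frac{V\varphi}{8k}(1,1,1).$$

Both have maximum norm less than $W$. Their log-odds satisfy

$$f=V\left(1-\frac{2n_1}d\right),\qquad \tilde f-f=\frac{V\ell}{8ka}.\tag{2}$$

For integers $a\ge1$, $0\le b\le a$ and $0\le i\le4k$, define the type

$$n(a,b,i)=\big((8k-i)a,\ (8k-i)a-b,\ 2ia+b\big).$$

Its entries are nonnegative. It has $d=16ka$, $\ell=b-\varphi a$ and $f=ih$.

Let $H\ge2$ be a parameter. Until we choose it in A.4, no constant depends on $H$. We write $\asymp$ for equality up to absolute constant factors.

Let $F_t$ be the Fibonacci numbers and put $v_t=(F_{t+1},F_t)$. We use the standard facts

$$F_{t+1}\asymp\varphi^{-t},\qquad F_t-\varphi F_{t+1}=(-\varphi)^{t+1},\qquad \det(v_t,v_{t+1})=\pm1.$$

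For $s=0,\dots,k$, let $t=t_s$ be the least positive integer with $\varphi^{-t}\ge Hk^s$. Put $M_s=\lceil H^2k^{s-s^2/k}\rceil$. The **hubs of level $s$** are the types $n(a,b,i)$ with

$$(a,b)=M_s(\alpha v_t+\beta v_{t+1}),\qquad \alpha,\beta\in\{k,\dots,2k\},\qquad 0\le i\le4k.$$

If a type occurs in several levels, we keep a separate copy for each. There are $O(k^4)$ hubs in all. Define the scales

$$A_s=kH^3k^{2s-s^2/k},\qquad L_s=kHk^{-s^2/k}.$$

On level $s$ we have $a\asymp A_s$ and $\max|\ell|\asymp L_s$. The latter holds because changing $\alpha$ from $k$ to $2k$ changes $\ell$ by $kM_s\varphi^{t+1}\asymp L_s$ in absolute value. By (2),

$$\max_{\text{level }s}|\tilde f-f|\asymp\frac Vk\,H^{-2}k^{-2s}.\tag{3}$$

The linear map from $(\alpha/k,\beta/k)$ to $(a/A_s,\ell/L_s)$ has bounded entries. Its determinant has absolute value $k^2M_s^2/(A_sL_s)\in[1,4]$, so its inverse also has bounded entries.

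Fix $s_0\in\{0,\dots,k\}$ and keep only levels $s_0,\dots,k$. For a test $T$, let $\|T\|$ be the maximum of $|T_f|$ on these hubs. Write $e_1=(1,0,0)$ and $e_2=(0,1,0)$.

The next lemma is the central estimate. Lemma 3 alone would lose a factor $k^{2k}$ on every level. The higher levels reduce this loss to $k^{2s}$ on level $s$.

**Lemma 4.** *The function $\|\cdot\|$ is a norm on tests. For $s\ge s_0$, every hub $n$ of level $s$ satisfies*

$$|T(y,n)|\le C^kk^{2s}\|T\|.$$

*If $s_0=0$, then also $|T(y,e_i)-T(y,0)|\le C^kH^{-1}\|T\|$ for $i=1,2$.*

*Proof.* The linear forms $\ell$, $a$ and $af$ are linearly independent. So every test can be written as

$$T(y,n)=\sum_{m+j\le k}\ell^ma^jP^y_{mj}(f),\qquad \deg P^y_{mj}\le j.$$

Then

$$(1+e^f)\,T_f=\sum_{m+j\le k}\ell^ma^j\big(P^-_{mj}(f)+e^fP^+_{mj}(f)\big).$$

Fix a level $s\ge s_0$ and a value $f=ih$. The right side is now a polynomial in $(\alpha/k,\beta/k)$ of total degree at most $k$. It is bounded by $C\|T\|$ on an equally spaced grid in $[1,2]^2$. Apply Lemma 3(1) in each variable, and then change variables to $(a/A_s,\ell/L_s)$. Each step costs a factor $C^k$.

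For a fixed pair $(m,j)$, put $\omega_s=L_s^mA_s^j$. We have shown that

$$\omega_s\,\big|P^-_{mj}(ih)+e^{ih}P^+_{mj}(ih)\big|\le C^k\|T\|\qquad(0\le i\le4k).$$

Lemma 3(2) now gives, for every $s\ge s_0$,

$$\omega_s\max_{[-W,W]}|P^\pm_{mj}|\le C^kk^{2j}\|T\|.\tag{4}$$

If $j>s$, then level $j$ is among those kept. Since $m+j\le k$,

$$\log_k\frac{\omega_j}{\omega_s}=(j-s)\left(2j-\frac{(m+j)(j+s)}k\right)\ge(j-s)^2\ge2(j-s)-1.$$

Use (4) at level $s$ when $j\le s$, and at level $j$ when $j>s$. In both cases,

$$\omega_s\max_{[-W,W]}|P^\pm_{mj}|\le C^kk^{2s+1}\|T\|.\tag{5}$$

In particular, $\|T\|=0$ forces $T=0$. On level $s$ we have $|\ell^ma^j|\le C^k\omega_s$, so summing (5) over $(m,j)$ proves the first inequality.

At $e_1$ and $e_2$ we have $|\ell|\le2$, $a\le1$ and $|f|\le W$. The term with $(m,j)=(0,0)$ is the constant $T(y,0)$. Every other term has $\omega_0\ge H$. Thus (5) with $s=0$ proves the second inequality. ∎

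### A.4 Matching the counts

We first give real masses to types, and afterwards turn them into finite databases. There are two constructions. The **full construction** uses all levels together with the types $e_1,e_2$. The **truncated construction** uses only the hubs of levels $s_0,\dots,k$. Put $\mu=2^{-k}$.

**Lemma 5.** *Let $H=C_1^k$ for a sufficiently large constant $C_1=C_1(W)$. For either construction, there are two finite calibrated star forests with the same width-$k$ counts and weights arbitrarily close to $w$ and $\tilde w$. Up to a common scale factor, both give each hub a mass in $[\mu/2,3\mu/2]$. In the full construction, both give each of $e_1,e_2$ mass $1/2+O(1/k)$.*

*Proof.* In the database for $\tilde f$, give each hub mass $\mu$. In the database for $f$, give hub $n$ mass $\mu+\xi_n$, where $\xi$ is to be chosen.

In the full construction, give $e_1,e_2$ mass $1/2$ each in the database for $\tilde f$. In the database for $f$, give them the masses $\pi_1,\pi_2$ determined by

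$$\pi_1+\pi_2=1,\qquad \pi_1\sigma(-V)+\pi_2\sigma(V)=\tfrac12\sigma(\tilde w_1)+\tfrac12\sigma(\tilde w_2).\tag{6}$$

The last expression is $1/2+O(1/k)$, so $\pi_i=1/2+O(1/k)$.

The test sums agree if and only if, for every test $T$,

$$\sum_{\text{hubs}}\xi_nT_f(n)=\Delta(T),\tag{7}$$

where

$$\Delta(T)=\mu\sum_{\text{hubs}}\big(T_{\tilde f}(n)-T_f(n)\big)+\sum_{i=1,2}\Big(\tfrac12T_{\tilde f}(e_i)-\pi_iT_f(e_i)\Big).$$

The second sum is omitted in the truncated construction.

At a hub of level $s$, (3) and Lemma 4 give

$$|T_{\tilde f}-T_f|=|\sigma(\tilde f)-\sigma(f)|\,|T(+1,n)-T(-1,n)|\le C^kH^{-2}\|T\|.$$

By (6), the second sum would vanish if each $T(y,e_i)$ were replaced by $T(y,0)$. By Lemma 4, its absolute value is therefore at most $C^kH^{-1}\|T\|$. Choosing $C_1$ large enough gives

$$|\Delta(T)|\le\frac\mu4\,\|T\|.$$

The map $T\mapsto(T_f(n))_{\text{hubs}}$ embeds the tests isometrically in a finite-dimensional space with the maximum norm. By the Hahn–Banach theorem, $\Delta$ extends to that space with norm at most $\mu/4$. The coefficients of the extension solve (7) and satisfy $\sum_n|\xi_n|\le\mu/4$.

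It remains to make the masses rational. Since the embedding is injective, the linear system (7), written for the monomial tests, has full row rank. It therefore keeps a solution with all $|\xi_n|<\mu/2$ under small changes to the weights.

Keep the types fixed, and replace $\varphi$ in $\tilde w$ by a nearby rational. The finitely many values of $f/V$ and $\tilde f/V$ are now rational, with some common denominator $N$. Replace $V$ by a nearby number $N\ln q$ with $q$ rational. All label probabilities become rational, as do the $\pi_i$ defined by (6) and the coefficients of (7). Rational solutions are dense among the real solutions of a rational linear system, so we may take $\xi$ rational.

Scale all masses so that each pair of a type and a label has an integer number of targets. Give each target its own items. By Lemma 1, the resulting star forests have the same width-$k$ counts. ∎

The two databases have the same types, and hence the same extreme degrees. Every width-$k$ learner therefore outputs the same predictor on both.

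Suppose that a type makes up at least a fraction $\eta$ of each database, with positive rates $q$ and $\tilde q$. Whatever the prediction, this type contributes at least $\eta J(q,\tilde q)$ to the average of the two regrets, where

$$J(q,\tilde q)=\mathrm{Ent}\Big(\frac{q+\tilde q}2\Big)-\frac{\mathrm{Ent}(q)+\mathrm{Ent}(\tilde q)}2\ \ge\ \frac{(q-\tilde q)^2}2.\tag{8}$$

Indeed, the average divergence is minimized by predicting $(q+\tilde q)/2$, and the last step is Pinsker's inequality. By calibration, no type makes a negative contribution.

*Proof of the lower bound in Theorem 1.* Use the full construction. The hubs have total mass $O(k^42^{-k})=o(1)$. The smallest degree is 1, and the largest is $O(kA_k)=O(k^2H^3k^k)\le(Ck)^k$.

Each of $e_1,e_2$ makes up a fraction $1/2-o(1)$ of both databases. On each, the log-odds tend to $W$ in one database and to $-W$ in the other. Hence one of the two regrets is at least

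$$J(\sigma(W),\sigma(-W))-o(1)=\rho_{\rm cal}-o(1).$$

This proves part 2. The formula for the least width follows from parts 1 and 2 and monotonicity in $k$. ∎

*Proof of the lower bound in Theorem 2.* Since $D\ge k$, we have $\lambda k\ge1$. Use the truncated construction with

$$k-s_0=\big\lfloor\sqrt{\lambda k^2-k}\big\rfloor\ \ge\ k\sqrt\lambda-\sqrt k-1.$$

Its skew is $O(A_k/A_{s_0})=O\big(k^{(k-s_0)^2/k}\big)=O(D/k)$, which is at most $D$ for large $k$.

By (3), some hub of level $s_0$ has $|\tilde f-f|\ge C^{-k}k^{-2s_0}$. It makes up a fraction $\Omega(k^{-4})$ of both databases. By (8), one of the regrets is at least $C^{-k}k^{-4s_0}$. Since $k^{4\sqrt k+4}\le C^k$, this gives the claimed bound. ∎

### A.5 Arbitrary databases

*Proof of Theorem 4.* For the lower bound, put $b=\lfloor(D-1)/k^2\rfloor$, so that $b\to\infty$. For polynomials $P$ of degree at most $k$, Lagrange's formula gives $P(0)=\sum_{j=0}^k\tau_jP(1+bj^2)$. The coefficients are rational, with

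$$\tau_0=\prod_{i=1}^k\Big(1+\frac1{bi^2}\Big)=1+O(1/b),$$

$$|\tau_j|=\frac{2\tau_0}{1+bj^2}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2\tau_0}{bj^2}\qquad(j\ge1).$$

Thus $P\mapsto P(1)-P(0)$ is represented by a rational signed measure on $\{1,\dots,D\}$ of total variation $O(1/b)$.

Place a copy of this measure on each of the first two coordinate axes, and let $\zeta=\zeta^+-\zeta^-$ be the first copy minus the second. Then $\zeta$ has the same moments up to degree $k$ as $\delta_{e_1}-\delta_{e_2}$. So the positive measures $\delta_{e_1}+\zeta^-$ and $\delta_{e_2}+\zeta^+$ have equal moments up to degree $k$.

After clearing denominators, let these two measures describe the positive and negative targets of a star forest. By Lemma 1, reversing all labels preserves its width-$k$ counts. Every predictor has average loss at least $\ln2$ over the two databases. The weights $(W,-W)$ and $(-W,W)$, respectively, achieve loss $\psi(W)+o(1)$. Hence $\mathcal R_{\rm all}\ge\rho_{\rm all}-o(1)$.

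For the upper bound, fix $0<\delta<W$. Choose a polynomial $S$ within $\delta$ of $\psi$ on $[-2W,2W]$. Its degree depends only on $W$ and $\delta$.

Let $d_0$ be the smallest degree. A rescaled Chebyshev polynomial of degree $t$ gives a polynomial $U$ with $U(0)=1$ and $|U|\le2e^{-2t/\sqrt D}$ on $[d_0,Dd_0]$. Choose $t=O_{W,\delta}(\sqrt D)$ so that this bound is at most $\delta/W$.

Since $d$ divides $1-U(d)$, the function $(1-U(d))f_w(n)$ is a polynomial in $n$ of degree at most $t$. It is within $\delta$ of $f_w$ on every target. As $\psi$ is 1-Lipschitz,

$$S\big(y\,(1-U(d))\,f_w(n)\big)$$

is within $2\delta$ of $\psi(yf_w(n))$ for every admissible $w$. It is a test of degree $O_{W,\delta}(\sqrt D)$, so the counts of that width determine its average. Minimizing this average over admissible $w$ gives regret at most $4\delta$. ∎
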